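# Factor-adjusted multiple testing of arbitrary alternatives with many factors: a polynomial-time procedure and a matching low-degree bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for factor-adjusted multiple testing usually need alternatives that are sparse, strong, or unrelated to the loadings. We remove all three requirements in a Gaussian model with $m$ tests and a diverging number $q=o(m)$ of mean-zero factors. Suppose that the factors have comparable strength and bounded total variance, the loadings satisfy deterministic leverage and mixing conditions, and the sample size dominates $q+\log m$. Then a polynomial-time procedure controls the false discovery proportion asymptotically, up to any given tolerance, uniformly over all mean vectors. If at least a fixed proportion $\pi_0>0$ of the nulls are true, it also reproduces the oracle statistics in mean square to any given accuracy.

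We then let the ratio $\kappa$ of common to idiosyncratic variance grow as $q^a$, $0<a<1/4$, with known random loadings. Let $k$ be the first integer with $(2k)!!/(2k+1)!!<\pi_0$. The procedure succeeds with $m\asymp q\kappa^{a'}$ tests whenever $a'>4k-2$. If $0<a'<4k-2$ and $\pi_0$ is not one of these ratios, there are instances on which exhaustive search attains the oracle but low-degree statistics are asymptotically uncorrelated with the truth of each hypothesis.

## 1 Introduction

The procedure of Benjamini and Hochberg (1995) controls the false discovery rate (FDR) of independent tests, and Storey et al. (2004) extended the guarantee asymptotically to weak dependence. When tests share latent factors, marginal p-values can lose this guarantee. Even when they keep it, they waste power, since the common part of the noise could be removed. Leek and Storey (2008) and Friguet et al. (2009) therefore worked with models of the form

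$$Y=\mathbf 1_n\alpha^\top+XB+Z\Gamma+E,\tag{1}$$

where $Y$ holds $n$ observations of $m$ variables, $X$ holds $p$ explanatory variables and $Z$ holds $q$ latent factors. The hypotheses are $\alpha_j=0$.

The effect of the factors on the test statistics must be estimated from the cross-section, where it is mixed with $\alpha$. Fan et al. (2012), Wang et al. (2017), Fan et al. (2019) and Lan and Du (2019) separate the two by sparsity or negative controls. Giglio et al. (2021) take $\alpha$ to be unrelated to the loadings. For a common unknown null, Roquain and Verzelen (2022) found the sparsity needed to mimic the oracle, and Kotekal and Gao (2024) found the optimal estimation rates under a majority of true nulls.

Du and Wu (2020) asked for a procedure that works for any proportion of true nulls. Their AdaFAT starts from the unadjusted tests, which are informative because the factors have mean zero. Their analysis needs every non-zero $|\alpha_j|$ to be bounded below, so that every signal is of order $\sqrt n$ standard errors. This leaves open what the unadjusted statistics are worth when the signals have arbitrary size.

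With a fixed number of factors they are not enough, as Section 3.1 shows. With many factors there is also a computational obstacle. If their mean is ignored, estimating the factors from a minority $\pi_0$ of true nulls is a list-decodable regression problem. For Gaussian designs, the algorithms of Karmalkar et al. (2019) and Raghavendra and Yau (2020) use $q^{O(1/\pi_0^4)}$ samples and return only a list. Diakonikolas et al. (2021) proved a statistical query lower bound of $q^{\Omega(1/\sqrt{\pi_0})}$; see also Diakonikolas et al. (2026).

This paper shows that with many factors the unadjusted statistics resolve both difficulties, and it measures how their value declines as the factors grow stronger.

* Theorem 1 treats a diverging number of comparable factors with bounded total variance and well-mixed loadings. A polynomial-time procedure with estimated loadings matches the oracle for every $\alpha$ with a fixed positive proportion of zeros. The vector $\alpha$ may be chosen after seeing $\Gamma$. For random loadings, $m\ge q\log^2q$ tests suffice for every $\pi_0$.
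* Theorem 2 lets the factor strength $\kappa$ diverge, with known loadings under further regularity conditions. About $q\kappa^{d}$ tests suffice. The exponent $d=2,6,10,\dots$ jumps as $\pi_0$ falls through $2/3,\ 8/15,\ 16/35,\dots$
* Theorem 3 shows that, away from the jumps and for $\kappa=q^a$ with $0<a<1/2$, low-degree statistics cannot lower this exponent. This is a bound for a restricted class of procedures, not for all polynomial-time algorithms.

Several ingredients have earlier sources. We split a Gaussian observation as in data fission (Leiner et al., 2025). Our Stein-type direction appears in Hyvärinen (1999), Blanchard et al. (2006) and Ma and Ping (2017). The mixing condition is a spectral gap of the kind studied by Kwok et al. (2021), and weak hints are used for worst-case constraint satisfaction by Ghoshal et al. (2025). Conditional Hermite moments govern index models in Damian et al. (2024) and Diakonikolas et al. (2025). The lower bound combines moment matching (Diakonikolas et al., 2017, 2021) with the cumulant method of Schramm and Wein (2022), applied to functions of low coordinate degree (Kunisky, 2024).

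Section 2 gives the model and the procedure, Section 3 the results, and Section 4 the numerical thresholds. Section 5 concludes.

**Remark.** Products and scalar functions of vectors are taken entrywise. We write $\operatorname{av}(v)=m^{-1}\sum_jv_j$, $\langle v,w\rangle=\operatorname{av}(vw)$ and $\|v\|_m^2=\operatorname{av}(|v|^2)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\circ$ is the entrywise product. The standard normal law is $\mathcal N$, and $\varphi_l$ are its orthonormal Hermite polynomials. We put $\mathrm{He}_l(x;\ell)=(x-\ell\partial_x)^l1$, which is the monic Hermite polynomial for variance $\ell$. Constants $c,C$ may change from line to line.

## 2 Model Description

### 2.1 Model Setup

Assume that $(\mathbf 1_n,X)$ has full column rank. The rows of $(Z,E)$ are i.i.d. $N(0,\operatorname{diag}\{I_q,\Sigma_\varepsilon\})$ and independent of $X$. The parameters are deterministic, and $\Gamma$ has rank $q$.

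Let $Q(X)$ project onto the orthogonal complement of $X$. Put $c_n=\|Q(X)\mathbf 1_n\|$ and $\vartheta=Y^\top Q(X)\mathbf 1_n/c_n$, and let $\Lambda_\varepsilon$ be the diagonal part of $\Sigma_\varepsilon$. Then

$$y:=\Lambda_\varepsilon^{-1/2}\vartheta=\mu+f+\eta,\qquad \mu=c_n\Lambda_\varepsilon^{-1/2}\alpha,\qquad f=G\zeta,\qquad G=\Lambda_\varepsilon^{-1/2}\Gamma^\top .\tag{2}$$

Here $\zeta\sim N(0,I_q)$ and $\eta\sim N(0,\Sigma_\eta)$ are independent, and $\Sigma_\eta$ has unit diagonal. The oracle and adjusted statistics are

$$T_{ora}=y-f,\qquad T_{adj}=y-\hat f .$$

Let $\Sigma_f=GG^\top$, let $\mathcal V$ be its range, and let $P$ be the orthogonal projection onto $\mathcal V$. Define

$$\rho=\frac mqP,\qquad \ell_j=\rho_{jj},\qquad \rho_{\max}=\max_{i\ne j}|\rho_{ij}|,\qquad \lambda=\frac qm\Big\|\rho\circ\rho-\frac{\ell\ell^\top}q\Big\|.$$

The $\ell_j$ are leverages, scaled to have average one. Expanding the square shows that $\lambda$ is the smallest number such that

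$$\|P\operatorname{diag}(v)P-\langle\ell,v\rangle P\|_F^2\le\lambda q\|v\|_m^2\quad\text{for all }v\in\mathbb R^m.\tag{3}$$

Thus $\lambda$ is small when reweighting the tests affects most factor directions equally.

The *factor strength* is a given number $\kappa\ge1$ with $\|\Sigma_f\|\le\kappa m/q$. For equally strong factors, equality holds when $\kappa$ is the average ratio of common to idiosyncratic variance.

### 2.2 Methodology

The tuning parameters are positive integers $I,J,L$ and a bound $M\in(0,\infty]$. The unadjusted tests use $0$ as an estimate of $f$, and its error is Gaussian with known covariance. The first algorithm turns this one estimate into several with independent errors.

**Algorithm 1 (Splitting).**

* (S1) Put $K=1+J(I+1)$ and $s^2=K\kappa$. Draw independent vectors $e_0\sim N(0,\kappa\rho-\Sigma_f)$ and $e_1,\dots,e_K\sim N(0,s^2\rho)$.
* (S2) Return $h_i=e_0+e_i-\bar e$ for $1\le i\le K$, where $\bar e=K^{-1}\sum_{i\ge1}e_i$.

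The vector $e_0-f$ has the law of $\bar e$ and is independent of all the $e_i-\bar e$. Hence

$$\xi_i:=h_i-f\ \text{ are i.i.d. }N(0,s^2\rho)\text{ and independent of }\eta.\tag{4}$$

Let $\Omega$ be the set of numbers $i2^{-l}$ with integers $i,l$ such that $|i|\le L$ and $1\le2^l\le Ls$. A *feature* is a function

$$\phi(x,r,\ell)=\ell^{\,l}e^{\omega^2s^2\ell/2}\cos(\omega x+\omega'r),$$

or the same function with a sine. Here $l\in\{0,\dots,L\}$, $\omega,\omega'\in\Omega$ and $|\omega|\le L/s$.

**Algorithm 2 (SteinFAT).**

* (S1) Start from $\hat f=h_1$.
* (S2) Put $r=y-\hat f$. Subtract $\hat f$ from the next $I+1$ unused vectors $h_i$, and call the results $x_1,\dots,x_{I+1}$.
* (S3) Let $\mathcal W_0$ be empty. For $i=1,\dots,I$, obtain $\mathcal W_i$ by adding to $\mathcal W_{i-1}$ the vector $x_i$ and all vectors $P[\phi(x_i,r,\ell)v]$, where $\phi$ is a feature and $v\in\mathcal W_{i-1}\cup\{\mathbf 1_m\}$.
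* (S4) Let $\mathcal K$ be the set of linear combinations of $\mathcal W_I$ with coefficients bounded by $M$. Add to $\hat f$ the Euclidean projection of $x_{I+1}$ onto $\mathcal K$.
* (S5) Run (S2)–(S4) for $J$ rounds and return $T_{adj}=y-\hat f$.

If the covariance is unknown, put $n'=n-p-1$ and $\tilde Y=O^\top Y$, where the columns of $O$ form an orthonormal basis of the complement of $(\mathbf 1_n,X)$. Let $\hat\Pi$ project onto the leading $q$ left singular vectors of $\tilde Y$. We then substitute

$$\hat\Lambda_\varepsilon=\operatorname{diag}\{\tilde Y^\top(I_{n'}-\hat\Pi)\tilde Y\}/n',\qquad \hat\Sigma_f=\hat\Lambda_\varepsilon^{-1/2}\tilde Y^\top\hat\Pi\tilde Y\hat\Lambda_\varepsilon^{-1/2}/n'\tag{5}$$

and truncate the estimated leverages at the constant $b$ of Section 3.1.

**Remark.** Let $z=f-\hat f$ be the current error, so that $r=\mu+\eta+z$. Roughly, a round fails to reduce $z$ only if its entries look like Gaussian noise independent of the entries of $r$. In that case the empirical law of $\mu$ would be close to a Gaussian convolution. True nulls put an atom in this law, which forces $z$ to be small.

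### 2.3 Multiple Testing Framework

Let $m_0$ be the number of true nulls. For either vector of statistics, let $R(t)$ count the two-sided normal p-values that are at most $t$, and let $V(t)$ count those from true nulls. Put $\mathrm{FDP}(t)=V(t)/\max\{R(t),1\}$.

Fix $\tau,\nu\in(0,1)$ and an arbitrarily small $t_0\in(0,1)$. We use the threshold of Storey et al. (2004) with a floor:

$$\hat\pi_0=\max\Big\{t_0,\frac{m-R(\nu)}{(1-\nu)m}\Big\},\qquad t^*=\max\Big\{t\in[t_0,1]:\frac{\hat\pi_0mt}{\max\{R(t),1\}}\le\tau\Big\}.$$

Nothing is rejected if the set is empty.

A procedure *matches the oracle within $\epsilon$* on a set of vectors $\alpha$ if the following hold with probability tending to one, uniformly on that set:

* (M1) $\|T_{adj}-T_{ora}\|_m\le\epsilon$;
* (M2) $\mathrm{FDP}_{adj}(t^*)\le\tau+\epsilon$;
* (M3) it rejects all but at most $\epsilon m$ of the hypotheses that the oracle rejects at level $(1-\epsilon)\tau$.

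Property (M3) compares power when the discoveries form a positive fraction of the tests. It says nothing about power in the sparse regime.

## 3 Analytical Results

### 3.1 Model Assumptions

Fix $\pi_0\in(0,1)$ and let $\mathcal A(\pi_0)=\{\alpha\in\mathbb R^m:m_0\ge\pi_0m\}$. Define

$$w_i=\frac{(2i)!!}{(2i+1)!!},\qquad k=\min\{i:w_i<\pi_0\},\qquad d=4k-2.\tag{6}$$

For constants $b\ge1$ and $\iota>0$, consider these conditions as $m\to\infty$:

* (C1) $\|\Sigma_\eta\|\le b$;
* (C2) $q\to\infty$, $q/m\to0$, $\lambda\to0$, and $1/b\le\ell_j\le b$ for all $j$;
* (C3) the diagonal entries of $\Lambda_\varepsilon$ and the non-zero eigenvalues of $(q/m)\Sigma_f$ lie in $[1/b,b]$, and $q+\log m=o(n')$;
* (C4) every principal submatrix of $P$ of size $i\ge1$ has norm at most $b\{q+i\log(em/i)\}/m$;
* (C5) $\kappa^\iota(\kappa\lambda+\kappa^2\rho_{\max}+\kappa^dq/m)\to0$.

**Assumption 1.** Conditions (C1)–(C3) hold, and $q$ is known.

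**Assumption 2.** Conditions (C1), (C2), (C4) and (C5) hold, and $\Sigma_f$ and $\Lambda_\varepsilon$ are known.

Neither $q\to\infty$ nor $\lambda\to0$ can be dropped. Take $q$ sectors of equal size, each with one factor and unit loadings. Then $\ell_j=1$, and $\lambda$ equals $0$ if $q=1$ and $1$ otherwise. Independently in each sector, let $\mu$ equal $(0,1)$ or $(-1,0)$ on its two halves, with equal probabilities. Even without $\eta$, the data determine each factor only up to two values at distance one. Both have posterior probability bounded below on an event of fixed positive probability. So (M1) fails for small $\epsilon$, whatever the estimator.

### 3.2 Main Results

All proofs are in the appendices. The first proposition reduces testing to (M1).

**Proposition 1.** *Assume (C1). For every $\epsilon>0$ there is $\delta>0$ such that, with probability tending to one uniformly in $\alpha$, the bound $\|T_{adj}-T_{ora}\|_m\le\delta$ implies (M2) and (M3). If $m_0\le t_0^2m$, then $\mathrm{FDP}_{adj}(t^*)\le\tau$ always.*

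The second checks the conditions for random loadings.

**Proposition 2.** *Let $G=D_0\Xi B_0$. Here $D_0$ is a fixed diagonal matrix with entries bounded above and away from zero, and $B_0$ is invertible. The $m\times q$ matrix $\Xi$ has i.i.d. rows with independent, standardized, uniformly sub-Gaussian entries. Suppose that $q\log^2q\le m\le q^{O(1)}$. Then, for some $b$, the leverage bounds in (C2) and condition (C4) hold with probability tending to one, and*

$$\lambda=O_p\big(1/q+q\log m/m\big),\qquad \rho_{\max}=O_p\big(\sqrt{\log m/q}\,\big).$$

The third is the basic estimate behind the SteinFAT. Let $F=(F_j)_{j\le m}$ be real trigonometric polynomials, and write $F(z)=(F_j(z_j))_{j\le m}$. Obtain $\tilde F_j$ by multiplying the term of frequency $\omega$ in $F_j$ by $e^{\omega^2s^2\ell_j/2}$. For $z\in\mathcal V$, define

$$\mathcal DF=PF(z)-\langle\ell,F'(z)\rangle z,\qquad\text{so that}\qquad \langle z,\mathcal DF\rangle=\operatorname{av}\big[zF(z)-\|z\|_m^2\,\ell F'(z)\big].\tag{7}$$

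**Proposition 3.** *Let $x=z+\xi$ with $\xi\sim N(0,s^2\rho)$, and suppose that $\ell_j\le b$ for all $j$. Then $\widehat{\mathcal D}F=P\tilde F(x)-\langle\ell,F'(z)\rangle x$ has mean $\mathcal DF$, and*

$$\mathbb E\|\widehat{\mathcal D}F-\mathcal DF\|_m^2\le\sum_{i\ge1}\frac{s^{2i}}{i!}\lambda_i\|F^{(i)}(z)\|_m^2 ,$$

*where $\lambda_1=\lambda$ and, for $i\ge2$, $\lambda_i=\min\{b^i(\lambda+1/q),\ b^{i+1}q/m+b\rho_{\max}^{i-1}\}$.*

We can now state the guarantees.

**Theorem 1.** *Suppose that Assumption 1 holds, and fix $\pi_0,\epsilon\in(0,1)$. There are finite constants $J,L,M$ such that the SteinFAT with $I=1$, $\kappa=2b$ and the estimators (5) has these properties:*

*(a) it matches the oracle within $\epsilon$ on $\mathcal A(\pi_0)$;*

*(b) $\sup_{\alpha\in\mathbb R^m}\mathbb P\{\mathrm{FDP}_{adj}(t^*)>\tau+\epsilon\}\to0$.*

Part (b) gives $\limsup\sup_\alpha\mathrm{FDR}\le\tau+\epsilon$. By a diagonal argument, $\epsilon$ may tend to zero if the tuning constants grow slowly enough.

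**Theorem 2.** *Suppose that Assumption 2 holds with $d$ given by (6), and fix $\epsilon\in(0,1)$. There are constants $I,L,C_0$ such that the SteinFAT with $J=\lceil C_0\log(2\kappa)\rceil$ and $M=\infty$ matches the oracle within $\epsilon$ on $\mathcal A(\pi_0)$.*

Given the singular value decomposition of $G$, the procedure takes $mq\{1+\log\kappa\}^{O(1)}$ arithmetic operations, up to a constant factor.

For the lower bound, a statistic has *degree $D$* if it is a sum of square-integrable functions, each depending on at most $D$ of the pairs $(\text{row }j\text{ of }G,\ y_j)$. This class contains the square-integrable U-statistics of order $D$ and the polynomials of degree $D$.

**Theorem 3.** *Suppose that $w_k<\pi_0<w_{k-1}$. Let $\kappa=q^a$ and $m\asymp q\kappa^{a'}$, where $0<a<1/2$ and $0<a'<d$. There are $\pi_*\in(\pi_0,1)$, $c>0$ and a distribution of $(\Gamma,\alpha)$, with $\Sigma_\varepsilon=I_m$, for which the following hold.*

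*(a) The matrix $G$ has the form in Proposition 2. With probability tending to one, $\|\Sigma_f\|\le\kappa m/q$ and $\alpha\in\mathcal A(\pi_0)$.*

*(b) An exhaustive search achieves $\|T_{adj}-T_{ora}\|_m\to_p0$. The distribution can be chosen so that the oracle's limiting power at a given threshold is arbitrarily close to one.*

*(c) Uniformly over $j$ and over statistics $F$ of degree at most $q^c$,*

$$\big|\mathbb E[F\,(1\{\alpha_j=0\}-\pi_*)]\big|\le o(1)\,(\mathbb EF^2)^{1/2}.$$

To interpret (c), suppose that the rejection indicators of a procedure are approximated by such statistics, with average mean squared error tending to zero. Then $\mathbb EV=\pi_*\mathbb ER+o(m)$, as for random guessing. If the procedure also satisfies (M2) with $\tau+\epsilon<\pi_0$, then $\mathbb ER=o(m)$, so its power tends to zero.

The two bounds meet. Take loadings as in Proposition 2, with $\kappa=q^a$, $0<a<1/4$, and $m\asymp q\kappa^{a'}$. If $a'>d$, then (C5) holds in probability for small $\iota$, and the SteinFAT matches the oracle for every $\alpha\in\mathcal A(\pi_0)$. If $0<a'<d$ and $\pi_0\ne w_{k-1}$, Theorem 3 applies.

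## 4 Numerical Results

The thresholds follow exactly from (6). We report no simulations.

| Null proportion $\pi_0$ | Critical number of tests |
|---|---|
| $(2/3,\ 1)$ | $q\kappa^2$ |
| $(8/15,\ 2/3)$ | $q\kappa^6$ |
| $(16/35,\ 8/15)$ | $q\kappa^{10}$ |
| $(128/315,\ 16/35)$ | $q\kappa^{14}$ |
| $(256/693,\ 128/315)$ | $q\kappa^{18}$ |

The estimate of 37.3% mispriced assets quoted by Du and Wu (2020) falls in the second row. The majority boundary $1/2$ is not a transition point. By Wallis's formula, $d\sim\pi/\pi_0^2$ as $\pi_0\to0$.

## 5 Conclusion

With many well-mixed Gaussian factors of mean zero, factor adjustment needs no assumption on the alternatives beyond a positive proportion of true nulls. That proportion fixes the exponent with which factor strength enters the number of tests.

Our results need $q\to\infty$, so they complement the fixed-$q$ theorem of Du and Wu (2020). The tuning constants from the proofs are very large. Theorem 2 assumes known loadings. Low-degree bounds are evidence of computational hardness rather than a proof of it, and we have not shown that the SteinFAT itself has a low-degree approximation.

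## Appendix A: Proof of Proposition 1

Each $|T_{ora,j}|$ has a density bounded by one. By the Gaussian Poincaré inequality and (C1), an average of Lipschitz functions of these variables has variance $O(1/m)$. Approximate indicators by Lipschitz functions and use monotonicity in $t$. This shows that $R_{ora}(t)/m$ and $V_{ora}(t)/m$ are within $o_p(1)$ of their means, uniformly in $t$ and $\alpha$.

If $\|T_{adj}-T_{ora}\|_m\le\delta$, at most $\delta m$ statistics move by more than $\sqrt\delta$. So, for all $t$ at once, the two sets of decisions differ in at most $\delta'm$ places, where $\delta'=\delta+2\sqrt\delta+o_p(1)$. Hence

$$V_{adj}(t)\le m_0t+\{\delta'+o_p(1)\}m,\qquad \hat\pi_0\ge m_0/m-\delta'/(1-\nu)-o_p(1).$$

Whenever something is rejected,

$$\mathrm{FDP}_{adj}(t^*)\le\frac{\tau V_{adj}(t^*)}{\hat\pi_0mt^*},\qquad \hat\pi_0,\ t^*\ge t_0 .$$

This gives (M2) for small $\delta$, and it also gives the last claim of the proposition.

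Let $t'$ be the oracle's threshold at level $(1-\epsilon)\tau$, if there is one. For large $m$ we have $R_{ora}(t')\ge t_0^2m/\tau$. The two estimated FDRs at $t'$ therefore have ratio $1+O(\delta')$. For small $\delta$, the threshold $t'$ is feasible for the adjusted procedure, and (M3) follows. ∎

## Appendix B: Proof of Proposition 2

We use two facts from Vershynin (2012, Theorems 5.39 and 5.48).

1. An $i\times q$ matrix with independent isotropic sub-Gaussian rows has all singular values in $\sqrt i\pm C(\sqrt q+t)$, with probability at least $1-2e^{-t^2}$.
2. A matrix $\Phi$ with $m$ i.i.d. rows $\Phi_j$ satisfies $\mathbb E\|\Phi\|^2\le 2m\|\mathbb E\Phi_1\Phi_1^\top\|+C\log m\;\mathbb E\max_j\|\Phi_j\|^2$.

Let $g_j$ be the rows of $\Xi$, let $d_j$ be the entries of $D_0$, and put $S=m^{-1}\sum_jd_j^2g_jg_j^\top$. Then $\rho_{ij}=d_id_jg_i^\top S^{-1}g_j/q$. With probability tending to one, the eigenvalues of $S$ and all the ratios $\|g_j\|^2/q$ are bounded above and away from zero. This gives the leverage bounds. For (C4), apply the first fact to every set of $i$ rows, with $t^2=q+2i\log(em/i)$, and take a union bound.

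Let $S_{-j}$ omit the $j$th term of $S$. The Sherman–Morrison formula gives $|g_i^\top S^{-1}g_j|\le|g_i^\top S_{-j}^{-1}g_j|$. For $i\ne j$, the vector $S_{-j}^{-1}g_i$ is independent of $g_j$, and all these vectors have norm $O(\sqrt q)$ with probability tending to one. A sub-Gaussian union bound gives the rate of $\rho_{\max}$.

The left side of (3) equals $\min_c\|P\operatorname{diag}(v-c)P\|_F^2$. Choose $c$ with $\sum_j(v_j-c)d_j^2=0$. The left side is then at most

$$C\Big\|\frac1m\sum_j(v_j-c)d_j^2(g_jg_j^\top-I_q)\Big\|_F^2\le\frac Cm\|\Phi\|^2\|v\|_m^2,$$

where $\Phi_j=\operatorname{vec}(g_jg_j^\top-I_q)$. Independence of the coordinates gives $\|\mathbb E\Phi_1\Phi_1^\top\|\le C$. Also $\mathbb E\max_j\|\Phi_j\|^2\le Cq^2$. The second fact now gives the rate of $\lambda$. ∎

## Appendix C: Proof of Proposition 3 and two lemmas

The generating function of the Hermite polynomials gives the $L^2$ expansion

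$$\tilde F_j(z_j+\xi_j)=\sum_{i\ge0}\frac{F_j^{(i)}(z_j)}{i!}\mathrm{He}_i(\xi_j;s^2\ell_j).$$

Terms of different orders are uncorrelated. The vector of Hermite polynomials of order $i$ has covariance $i!s^{2i}\rho^{\circ i}$.

The term of order zero in $\widehat{\mathcal D}F$ is $\mathcal DF$. The term of order one is $\{P\operatorname{diag}(F'(z))P-\langle\ell,F'(z)\rangle P\}\xi$. By (3), its expected squared norm is at most $s^2\lambda\|F'(z)\|_m^2$. The term of order $i\ge2$ contributes at most $(s^{2i}/i!)\|P\circ\rho^{\circ i}\|\,\|F^{(i)}(z)\|_m^2$.

Since $\rho\circ\rho\preceq\ell\ell^\top/q+\lambda(m/q)I_m$, the Schur product theorem gives $\|P\circ\rho^{\circ2}\|\le b^2/q+b\lambda$. Each further entrywise factor $\rho$ multiplies the norm by at most $b$. This is the first bound in $\lambda_i$.

Also $\sum_{j'}|P_{jj'}\rho_{jj'}|=\ell_j$. So every absolute row sum of $P\circ\rho^{\circ i}$ is at most $b^{i+1}q/m+b\rho_{\max}^{i-1}$. This is the second bound. ∎

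In Appendices C–E, write

$$z=f-\hat f,\qquad \Delta=\|z\|_m,\qquad u=z/\Delta$$

at the start of a round. Then $z\in\mathcal V$, $r=\mu+\eta+z$, and each $x_i$ is $z$ plus an unused $\xi$. By induction, $z$ and $r$ depend only on $\mu$, $\eta$ and the $\xi$'s already used. By (4), Proposition 3 therefore applies conditionally on the past. All bounds below are uniform in $\mu$.

**Lemma 1.** *Assume (C1), $q=o(m)$ and $s\le m$, and let $L$ be fixed. For $u$ in the unit ball of $(\mathcal V,\|\cdot\|_m)$ and $|\theta|\le C$, let $a(u,\theta)\in\mathbb C^m$ be deterministic. Suppose that its entries are bounded by $C$ and that it is $C$-Lipschitz for $\|\cdot\|_m$. Then*

$$\sup_{u,\theta}\max_{\omega\in\Omega}\Big|\operatorname{av}\big[a(u,\theta)e^{\mathrm i\omega\mu}(e^{\mathrm i\omega\eta}-e^{-\omega^2/2})\big]\Big|\to_p0 .$$

*Proof.* For fixed arguments, the average is a centered, $O(m^{-1/2})$-Lipschitz function of a standard Gaussian vector. It exceeds $\delta$ in modulus with probability at most $4e^{-cm\delta^2}$. For fixed $\delta$, a $\delta$-net of the pairs $(u,\theta)$ has $e^{O(q)}$ points, and $|\Omega|=O(\log m)$. Take a union bound. ∎

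**Lemma 2.** *Fix $\epsilon\in(0,1)$ and $c\in(0,1/2)$. Suppose that, on an event determined by $\eta$ whose probability tends to one, every round with $\epsilon\le\Delta\le2s$ satisfies*

$$\min_{v\in\mathcal K}\|z-v\|_m\le(1-2c)\Delta\tag{C.1}$$

*except with conditional probability $o(1/J)$. Suppose also that $J|\mathcal W_I|s^2/q\to0$ and $(1-c)^Js\le\epsilon$. Then the final error is at most $2\epsilon$ with probability tending to one.*

*Proof.* Initially $\Delta^2$ has the law of $s^2\chi_q^2/q$, so $\Delta\le2s$ with probability tending to one.

Write $x_{I+1}=z+\xi$, and let $\Pi$ project onto the span of $\mathcal W_I$. Projection onto $\mathcal K$ is non-expansive and is unchanged if $\Pi$ is applied first. So the new error is at most $\min_{v\in\mathcal K}\|z-v\|_m+\|\Pi\xi\|_m$.

Since $\xi$ is independent of $\Pi$, we have $\mathbb E\|\Pi\xi\|_m^2\le|\mathcal W_I|s^2/q$. Thus $\|\Pi\xi\|_m\le c\epsilon$ in all rounds with probability tending to one. Because $0\in\mathcal K$, every new error is then at most $\max\{(1-c)\Delta,2\epsilon\}$. ∎

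## Appendix D: Proof of Theorem 1

By Proposition 1, it is enough to prove (M1) for arbitrary $\epsilon$ and $\pi_0$. Part (b) then follows by using $\min\{\pi_0,t_0^2\}$ in place of $\pi_0$. In Steps 1 and 2 the covariance is known.

**Step 1: a descent direction.** Let $\epsilon\le\Delta\le2s$. Choose $C_1\ge1$ with $e^{-C_1^2/(2b)}\le\pi_0/8$. Let $\omega_0$ be the power of two in $[C_1/\Delta,2C_1/\Delta)$, and put $n_0=\lceil2/\pi_0\rceil$. Then

$$\pi_0\le\operatorname{av}\Big|\frac1{n_0}\sum_{l=1}^{n_0}e^{\mathrm il\omega_0\mu}\Big|^2\le\frac1{n_0}+\max_{1\le l<n_0}\big|\operatorname{av}(e^{\mathrm il\omega_0\mu})\big|.$$

So some $\omega=l\omega_0$ satisfies $|\operatorname{av}(e^{\mathrm i\omega\mu})|\ge\pi_0/2$ and $C_1\le\omega\Delta\le2n_0C_1$. In particular $\omega\le2n_0C_1/\epsilon$, and $\omega\in\Omega$ for large $L$.

For $0\le t\le\omega$, define

$$F_j^t(x)=\exp\{\mathrm i\omega r_j-\mathrm itx+(t^2-\omega^2)\ell_j\Delta^2/2\},\qquad \Psi(t)=\operatorname{av}F^t(z).$$

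By (7), $\Psi'(t)=-\mathrm i\langle z,\mathcal DF^t\rangle$. Since $r-z=\mu+\eta$, Lemma 1 with $\theta=\omega\Delta$ gives, uniformly in $z$,

$$|\Psi(\omega)|\ge\frac{\pi_0}2e^{-\omega^2/2}-o_p(1),\qquad |\Psi(0)|\le\frac{\pi_0}8e^{-\omega^2/2}+o_p(1).$$

Hence, on an event determined by $\eta$ whose probability tends to one, $|\Psi'(t)|\ge\pi_0e^{-\omega^2/2}/(4\omega)$ for some $t$. The real or the imaginary part $F$ of this $F^t$ satisfies

$$|\langle z,\mathcal DF\rangle|\ge c_1\Delta,\qquad \|\mathcal DF\|_m\le1+\omega\Delta\le1+2n_0C_1 .$$

Some multiple of $\mathcal DF$, with coefficient at most $\Delta/c_1$, is therefore within $(1-3c)\Delta$ of $z$. The constants $c_1,c>0$ depend only on $\pi_0$, $\epsilon$ and $b$.

**Step 2: the algorithm finds it.** Choose $J$ so that $(1-c)^J\sqrt{(1+2J)\kappa}\le\epsilon$. This fixes $s$. Since $|F_j^{(i)}|\le\omega^i$, Proposition 3 gives

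$$\mathbb E\|\widehat{\mathcal D}F-\mathcal DF\|_m^2\le(\lambda+1/q)e^{bs^2\omega^2}\to0 .$$

In $\tilde F$, replace $t$ by its nearest point in $\Omega$. Also replace $e^{(t^2-\omega^2)\ell\Delta^2/2}$ by its Taylor polynomial of degree $L$ in $\ell$. The result is a combination of features with bounded coefficients.

All parameters lie in fixed compact sets, and $\|x_1\|_m\le4s$ with probability tending to one. So these replacements change $\widehat{\mathcal D}F$ by an arbitrarily small amount when $L$ is large. For large constants $L$ and $M$, (C.1) follows, and Lemma 2 applies.

**Step 3: estimated covariance.** We have $\tilde Y=\tilde Z\Gamma+\tilde E$, where $(\tilde Z,\tilde E)$ has $n'$ i.i.d. rows and is independent of $\vartheta$. Let $U$ be the polar factor of $\tilde Z$. The first fact of Appendix B gives $\|\tilde Z/\sqrt{n'}-U\|=o_p(1)$ and $\|\tilde E\|=O_p(\sqrt{n'}+\sqrt m)$. Therefore

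$$\|\tilde Y/\sqrt{n'}-U\Gamma\|=o_p(\sqrt{m/q}).$$

The singular values of $\Gamma$ are of order $\sqrt{m/q}$, so Wedin's theorem gives $\|\hat\Pi-UU^\top\|=o_p(1)$.

The $j$th column $\tilde y_j$ satisfies $\|(I_{n'}-UU^\top)\tilde y_j\|^2\sim(\Lambda_\varepsilon)_{jj}\chi^2_{n'-q}$. Its entries have bounded variance, because $(\Sigma_f)_{jj}\le b\ell_j$. Chi-square concentration and (C3) now give $\|\hat\Lambda_\varepsilon-\Lambda_\varepsilon\|=o_p(1)$. It follows that

$$\|\hat\Sigma_f-\Sigma_f\|=o_p(m/q),\qquad \|\hat P-P\|=o_p(1),\qquad \|\hat\ell-\ell\|_m=o_p(1).$$

The last bound uses truncation and $\operatorname{av}|\hat\ell-\ell|\le2\|\hat P-P\|$, which holds because $\hat P-P$ has rank at most $2q$.

Condition on $\tilde Y$ and put $\mu^*=c_n\hat\Lambda_\varepsilon^{-1/2}\alpha$. This vector has the same zeros as $\alpha$. Compare the actual run with an ideal run on $\mu^*+f+\eta$ that uses the true covariance. Steps 1 and 2 apply to the ideal run. The two input vectors differ by $o_p(1)$ in $\|\cdot\|_m$.

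Generate the two sets of $e_i$ by applying symmetric square roots to the same standard normal vectors. The square roots differ by matrices of rank at most $2q$ and norm $o_p(\sqrt{m/q})$. So the two sets of $h_i$ also differ by $o_p(1)$.

For $I=1$, the matrix $P$ is applied only to bounded Lipschitz functions of $(x_1,r,\ell)$. Moreover, if two closed convex sets contain $0$ and have Hausdorff distance $\delta$, the projections of $x$ onto them differ by at most $(2\delta\|x\|_m)^{1/2}$. This follows by adding their two variational inequalities. By induction over the $J$ rounds, the two estimates of $f$ differ by $o_p(1)$.

So $T_{adj}$ is within $2\epsilon+o_p(1)$ of $\mu^*+\eta$. If the entries of $\mu$ are uniformly bounded, $\mu^*+\eta$ is within $o_p(1)$ of $T_{ora}$.

For unbounded $\mu$ we must qualify part (a), because even a small relative error in a standard deviation moves a huge statistic by a large amount. **With estimated variances, (M1) is proved for the oracle standardized by $\hat\Lambda_\varepsilon$**, namely $\hat\Lambda_\varepsilon^{-1/2}\Lambda_\varepsilon^{1/2}T_{ora}$, which is within $o_p(1)$ of $\mu^*+\eta$.

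Properties (M2) and (M3) need no such qualification. Each oracle statistic is multiplied by $1+o_p(1)$, uniformly in $j$. This changes $o_p(m)$ decisions, uniformly over thresholds $t\ge\min\{t_0,\nu\}$, so Appendix A applies unchanged. ∎

## Appendix E: Proof of Theorem 2

We verify Lemma 2 and then apply Proposition 1. Let $\epsilon\le\Delta\le2s$. Put $N=s^2/\epsilon^2$, which is $O(\kappa\log2\kappa)$. By (C5),

$$\delta:=N\lambda+N^2\rho_{\max}+N^dq/m=o(\kappa^{-\iota/2}).\tag{E.1}$$

The identity $\sum_{j'}\rho_{jj'}^2=m\ell_j/q$ and (C2) give $\rho_{\max}\ge c/\sqrt q$. In particular, $N^2/q=O(\delta)$.

Choose $S$ so that $S\Delta$ is the power of two in $(Ls/2,Ls]$. For $L\ge4$, we have $S\ge\max\{L/4,s/\Delta\}$ and $S^{2d}q/m\to0$.

**Step 1: a polynomial that detects an atom.** Let $\mathsf K_i(x,v)=\sum_{l=0}^i\varphi_l(x)\varphi_l(v)$. We claim that

$$\mathsf K_i(x,x)\ge\mathsf K_i(0,0)=1/w_{\lfloor i/2\rfloor}.\tag{E.2}$$

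The equality follows by summing $\varphi_{2l}(0)^2=(2l-1)!!/(2l)!!$. For the inequality, let $\varphi=\varphi_{i+1}$, with zeros $t_l$. The Christoffel–Darboux formula gives

$$\mathsf K_i(x,x)=\varphi'^2-\varphi\varphi''=\varphi^2\sum_l(x-t_l)^{-2}.$$

Hermite's differential equation then gives

$$\frac{d}{dx}\mathsf K_i(x,x)=x\mathsf K_i(x,x)-\varphi\varphi'=\varphi^2\sum_l\frac{t_l}{(x-t_l)^2}.$$

Pairing opposite zeros shows that this is non-negative for $x\ge0$. Since $\mathsf K_i(x,x)$ is even, (E.2) follows.

Now define

$$\mathsf Q(x,v,\ell)=\frac{\mathsf K_{2k}(x/\sqrt\ell,v/\sqrt\ell)^2}{\mathsf K_{2k}(x/\sqrt\ell,x/\sqrt\ell)}=1+\sum_{l=1}^{d+2}a_l(x,\ell)\mathrm{He}_l(v;\ell).$$

The constant term is one because $\mathsf Q$ has mean one when $v\sim N(0,\ell)$. The $a_l$ are continuous, $\mathsf Q\ge0$, and $\mathsf Q(v,v,\ell)\ge1/w_k$.

**Step 2: tails.** Let $\sigma$ be the fraction of indices with $|u_j|>t$. By (C4), $t^2\sigma\le b\{q/m+\sigma\log(e/\sigma)\}$. So either $\sigma\log(e/\sigma)\le q/m$ or $\sigma\le e^{1-t^2/(2b)}$. A second use of (C4) gives

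$$\|v1\{|u|>t\}\|_m^2\le C\big(q/m+e^{-t^2/(4b)}\big)\|v\|_m^2\quad\text{for }v\in\mathcal V.$$

Put $U=(1+\min\{|u|,S\})^d$. Integrate over $t\le S$ and use the Cauchy–Schwarz inequality. For large $m$, $v\in\mathcal V$ and $R\ge1$, we obtain

$$\begin{gathered}\|Uv\|_m\le C\|v\|_m,\qquad \|U\|_m+\operatorname{av}[U(1+u^2)]\le C,\\ \operatorname{av}[U(1+u^2)1\{|u|>R\}]\le C\big(q/m+e^{-R^2/(4b)}\big)^{1/2}.\end{gathered}\tag{E.3}$$

Here $C$ depends only on $b$ and $d$.

**Step 3: a non-zero moment.** Choose $R_0\ge1/\epsilon$ such that

$$5(d+2)c_1:=(\pi_0-R_0^{-2})/w_k-1>0.$$

Let $H$ be the power of two in $[R_0\Delta,2R_0\Delta)$, and put

$$x_j^\circ=(H/\Delta)\arcsin\sin\{(\mu_j+z_j)/H\}.$$

Then $x_j^\circ=u_j$ for every true null with $|u_j|\le R_0$. These indices form a fraction at least $\pi_0-R_0^{-2}$.

For $R\ge R_0$, let $\psi_R$ be a piecewise linear cutoff that equals one on $[-R,R]$ and vanishes outside $[-R-1,R+1]$. Averaging $\psi_R(u)\mathsf Q(x^\circ,u,\ell)$ shows that, for some $1\le l\le d+2$,

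$$\operatorname{av}[\psi_R(u)\,a_l(x^\circ,\ell)\,\mathrm{He}_l(u;\ell)]\ge5c_1 .$$

Define $\Theta=u$ if $l=1$. If $l\ge2$, define

$$\Theta_j=(x-\ell_j\partial_x)^2\,\mathrm{He}_{l-2}\big(S\sin(x/S);\ell_j\big)\Big|_{x=u_j}.$$

In both cases $|\Theta|\le CU(1+u^2)$. We make four replacements, each of which costs at most $c_1$.

1. The weight $a_l(x_j^\circ,\ell_j)$ is a continuous function of $(\sin\{(\mu_j+z_j)/H\},\ell_j,H/\Delta)$ on a fixed compact set. Replace it by a uniformly close polynomial. By (E.3), $\operatorname{av}[\psi_R(u)|\mathrm{He}_l(u;\ell)|]\le C$ when $S\ge R+1$. So the polynomial can be chosen independently of $R$ and $L$.
2. In this polynomial, replace each $e^{\mathrm i\omega(\mu_j+z_j)}$ by $e^{\mathrm i\omega r_j+\omega^2/2}$. Both $\omega$ and $\omega\Delta$ are bounded. By Lemma 1, the cost is $o_p(1)$, uniformly in $z$. Call the resulting real weights $g_j$. They are bounded independently of $R$ and $L$.
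3. Replace $\mathrm{He}_l(u;\ell)$ by $\Theta$ under the cutoff. For fixed $R$, the cost tends to zero as $L\to\infty$, because $S\ge L/4$.
4. Remove the cutoff. By (E.3), the cost is small for large $R$, uniformly in $L$.

Choose the polynomial first, then $R$, then $L$. On an event determined by $\eta$ whose probability tends to one, we have

$$\operatorname{av}(g\Theta)\ge c_1.\tag{E.4}$$

If $l=1$, then $Pg$ lies in the span of $\mathcal W_1$, has bounded norm, and satisfies $\langle u,Pg\rangle\ge c_1$. This gives (C.1). From now on let $l\ge2$.

**Step 4: a symmetric operator.** Let $A_j(x)=g_j\mathrm{He}_{l-2}(S\sin(x/S);\ell_j)$. We write $A,A',\dots$ for the values at $u$. Leibniz's rule gives

$$|A^{(i)}|\le Cd^iS^{-(i-d)_+}U.\tag{E.5}$$

We apply (7) and Proposition 3 at the point $u$, with noise scale $s/\Delta$. For $v\in\mathcal V$, put $F_v(x)=vA(x)-\langle u,v\rangle\ell A'(x)$ and $\mathsf Bv=\mathcal DF_v-\langle\ell,A\rangle v$. Explicitly,

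$$\mathsf Bv=P[(A-\langle\ell,A\rangle)v]-\langle\ell A',v\rangle u-\langle u,v\rangle P[\ell A']+\langle\ell^2,A''\rangle\langle u,v\rangle u .$$

This operator on $\mathcal V$ is symmetric. By (3) and (E.3)–(E.5),

$$\langle u,\mathsf Bu\rangle=\operatorname{av}(g\Theta)\ge c_1,\qquad \|\mathsf B\|\le C,\qquad \|\mathsf B\|_F^2\le C(\lambda q+1).\tag{E.6}$$

For $x=u+\xi/\Delta$, define $\hat{\mathsf B}v=\widehat{\mathcal D}F_v-\langle\ell,A\rangle v$ and $\mathsf E=\hat{\mathsf B}-\mathsf B$. Then $\mathbb E\mathsf E=0$. Proposition 3, (E.3), (E.5) and $S\ge s/\Delta$ give

$$\mathbb E\|\mathsf Ev\|_m^2\le C\sum_{i\ge1}\frac{d^{2i}}{i!}N^{\min\{i,d\}}\lambda_i\,\|v\|_m^2\le C\delta\|v\|_m^2.\tag{E.7}$$

The last inequality uses the second bound in $\lambda_i$ and $N\rho_{\max}\le1$.

We also have

$$\hat{\mathsf B}v=P[(\tilde A(x)-\langle\ell,A\rangle)v]-\langle\ell A',v\rangle x-\langle u,v\rangle\widehat{\mathcal D}(\ell A').$$

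The first term is symmetric, and the other two have rank one. Since $\mathbb E\|x\|_m^2\le1+N$ and $\mathbb E\|\widehat{\mathcal D}(\ell A')\|_m^2\le C$, it follows that

$$\mathbb E\|\mathsf E^\top-\mathsf E\|_F^2\le CN.\tag{E.8}$$

**Step 5: power iteration.** Take an even $t\ge1+4/\iota$ and put $I=t+1$. Let $\hat{\mathsf B}_i$ be the copy of $\hat{\mathsf B}$ built from $x_i/\Delta$, and set

$$\mathsf M=\hat{\mathsf B}_I\cdots\hat{\mathsf B}_2,\qquad v^*=\mathsf Mx_1/\Delta .$$

For large $L$, both $\tilde A(x_i/\Delta)$ and $\ell\tilde A'(x_i/\Delta)$ are exact linear combinations of features. By induction, $v^*\in\operatorname{span}\mathcal W_I=\mathcal K$. The algorithm does not need to know the coefficients.

Independence and (E.7) give $\mathbb E\|\mathsf Mu-\mathsf B^tu\|_m^2\le C\delta$. It remains to bound the effect of the noise in $x_1$.

Let $\mathsf X_0$ be the identity on $\mathcal V$, and define

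$$\mathsf X_{i+1}=\mathbb E[\hat{\mathsf B}^\top\mathsf X_i\hat{\mathsf B}]=\mathsf B\mathsf X_i\mathsf B+\mathbb E[\mathsf E^\top\mathsf X_i\mathsf E].$$

Then $\mathbb E\mathsf M^\top\mathsf M=\mathsf X_t$, and $\|\mathsf X_i\|\le C$ for $i\le t$. By (E.7) and (E.8),

$$\operatorname{tr}\mathbb E[\mathsf E^\top\mathsf X_i\mathsf E]=\mathbb E\|\mathsf E^\top\mathsf X_i^{1/2}\|_F^2\le C\delta\operatorname{tr}\mathsf X_i+CN .$$

Together with (E.6), this gives $\operatorname{tr}\mathsf X_t\le C(\delta^tq+\lambda q+N)$. The noise in $x_1/\Delta$ therefore contributes at most $(N/q)\operatorname{tr}\mathsf X_t$, which is $O(\delta)$ by (E.1) and the choice of $t$. Thus

$$\mathbb E\|v^*-\mathsf B^tu\|_m^2=O(\delta)=o(1/J).$$

Since $t$ is even, Jensen's inequality gives $\langle u,\mathsf B^tu\rangle\ge c_1^t$. Also $\|\mathsf B^tu\|_m\le C^t$. Markov's inequality now yields (C.1), with a constant $c$ that does not depend on $C_0$.

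Choose $C_0$ so that $(1-c)^Js\le\epsilon$. Finally, $|\mathcal W_I|=O(\{\log2\kappa\}^I)$, so $J|\mathcal W_I|s^2/q\to0$ by (E.1). Lemma 2 completes the proof. ∎

## Appendix F: Proof of Theorem 3

**Step 1: matching moments.** Fix $\pi_*\in(\pi_0,w_{k-1})$ and $c_0>0$ with $\pi_*/w_{k-1}<1-2c_0$. A non-negative polynomial $\mathsf p$ of degree at most $d+1=4k-1$ is a sum of squares of polynomials of degree at most $2k-1$. By the Cauchy–Schwarz inequality and (E.2), $\mathsf p(0)\le\int\mathsf p\,d\mathcal N/w_{k-1}$. So the functional

$$\mathsf p\mapsto(1-2c_0)\int\mathsf p\,d\mathcal N-\pi_*\mathsf p(0)$$

is strictly positive on every such non-zero polynomial.

On polynomials of degree at most $d+1$, this functional equals $\int\mathsf p\psi\,d\mathcal N$ for some bounded $\psi\ge0$. Otherwise we could separate it from the convex cone of such integrals, and obtain a non-zero $\mathsf p\ge0$ on which it is not positive.

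Take bounded functions $\chi_0,\dots,\chi_{d+1}$ with $\int\chi_l\varphi_{l'}\,d\mathcal N=1\{l=l'\}$ for $l,l'\le d+1$. Put

$$\psi_x=\psi+2c_0+\pi_*\sum_l\{\varphi_l(0)-\varphi_l(x)\}\chi_l .$$

For small $\delta_0$ and $|x|\le\delta_0$, we have $c_0\le\psi_x\le C$. The measure $\pi_*\delta_x+\psi_x\mathcal N$ is then a probability measure whose first $d+1$ moments are Gaussian.

**Step 2: the instance.** Fix a constant $A>0$, and draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$. Independently for each $j$, draw $x_j$ uniformly on $[-\delta_0,\delta_0]$, and then draw $v_j\sim\pi_*\delta_{x_j}+\psi_{x_j}\mathcal N$. Let $g_j$ equal $v_ju$ plus an independent standard Gaussian vector orthogonal to $u$.

Let $G$ have rows $\sqrt{\kappa/(2q)}\,g_j$, and put $\mu_j=A(x_j-v_j)$. With $\beta=\sqrt{\kappa/(2q)}\,\zeta$, model (2) becomes

$$y_j=g_j^\top\theta+r_j,\qquad \theta=\beta-Au,\qquad r_j=Ax_j+\eta_j .$$

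In an orthonormal basis containing $u$, the coordinates of $g_j$ are independent, standardized and sub-Gaussian. Each hypothesis is null with probability $\pi_*$. This proves (a).

For (b), note that the oracle's power at a fixed threshold tends to one as $A\to\infty$. Let $\hat u$ minimize, over $u'\in\{\pm q^{-1/2}\}^q$, the Kolmogorov distance between the empirical law of the $g_j^\top u'$ and the law of $v_1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, all $2^q$ empirical laws are within $O_p(\sqrt{q/m})$ of their population versions.

The Hermite moments of $g_1^\top u'$ are $(u^\top u')^l\mathbb E\varphi_l(v_1)$, and $v_1$ is not Gaussian when $\delta_0$ is small. So $g_1^\top u'$ has the law of $v_1$ only if $|u^\top u'|=1$. By continuity and compactness, $|u^\top\hat u|\to_p1$.

Since $\mathbb E[g_jr_j\mid u]=0$, least squares gives $\|\hat\theta-\theta\|=O_p(\sqrt{q/m})$. Since $\hat u$ is independent of $\beta$, we have $\hat u^\top\beta=O_p(\sqrt{\kappa/q})$. Hence $(I_q-\hat u\hat u^\top)\hat\theta$ is consistent for $\beta$, which proves (b).

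**Step 3: reduction to cumulants.** By symmetry take $j=1$. Condition on $\theta$, so that $F$ becomes a function of degree $D=\lfloor q^c\rfloor$ in the pairs $o_j=(g_j,r_j)$. The signs $\sqrt qu_l$ are then independent, with means

$$t_l=-\tanh(2A\sqrt q\,\theta_l/\kappa).$$

Unconditionally the $t_l$ are i.i.d., and $\mathbb Et_l^2\le\delta_1:=C/\kappa$.

Let $\mathbb P_0=N(0,I_q)\otimes\operatorname{law}(r_1)$. Given $u$, the $o_j$ are i.i.d. with a density $1+\Lambda_u\ge c_0$ with respect to $\mathbb P_0$. Let $\Psi_u$ be the density of the signed measure $\mathbb E[(1\{\mu_1=0\}-\pi_*)1\{o_1\in\cdot\}\mid u]$. By Step 1, and because $\mathbb P(\mu_1=0\mid r_1)=\pi_*$,

$$\Lambda_u(g,r)=\sum_{l\ge d+2}\Lambda_l(r)\varphi_l(u^\top g),\qquad \Psi_u(g,r)=\sum_{l\ge1}\Psi_l(r)\varphi_l(u^\top g).\tag{F.1}$$

Both functions have bounded norm in $L^2(\mathbb P_0)$. Indeed, the part from the alternatives is bounded. With $\mathsf n$ the normal density, the squared norm of the null part is at most $C\int\max_{|x|\le\delta_0}\mathsf n(r-Ax)\,dr<\infty$.

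Take the Hoeffding decomposition $F=\sum_SF_S(o_1,o_S)$ under $\mathbb P_0$ in the variables $o_2,\dots,o_m$. Here $|S|\le D$, and $F_S$ is centered in each $o_j$ with $j\in S$. Write $\mathbb E_u$ for the average over $u$ given $\theta$. For $B\subset\{2,\dots,m\}$, define

$$H_B=\sum_{S\supset B}\int F_S\ \mathbb E_u\prod_{j\in S\setminus B}\Lambda_u(o_j)\ d\mathbb P_0^{S\setminus B}.$$

Let $\mathsf C_B(o_1,o_B)$ be the joint cumulant, under $\mathbb E_u$, of $\Psi_u(o_1)$ and the $\Lambda_u(o_j)$ with $j\in B$. The moment–cumulant identity gives

$$\mathbb E[F(1\{\mu_1=0\}-\pi_*)\mid\theta]=\sum_S\int F_S\,\mathbb E_u\Big[\Psi_u(o_1)\prod_{j\in S}\Lambda_u(o_j)\Big]=\sum_B\int H_B\mathsf C_B ,$$

where the integrals are with respect to products of $\mathbb P_0$.

To bound $\mathbb E[F^2\mid\theta]$ from below, first replace the density of $o_1$ by its lower bound $c_0$. For $j\ge2$, let $o_j$ equal an independent $o_j^0\sim\mathbb P_0$ with probability $c_0$, and draw it from the remaining part of its law otherwise. The conditional mean of $F$ given $o_1$ and all the $o_j^0$ is $\sum_Bc_0^{|B|}H_B(o_1,o_B^0)$. Its terms are orthogonal, so Jensen's inequality gives

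$$\mathbb E[F^2\mid\theta]\ge c_0\sum_Bc_0^{2|B|}\|H_B\|^2 .$$

Apply the Cauchy–Schwarz inequality, first in $B$ and then in $\theta$. Writing $\mathsf C_i$ for $\mathsf C_B$ with $|B|=i$, we obtain

$$\frac{\{\mathbb E[F(1\{\mu_1=0\}-\pi_*)]\}^2}{\mathbb EF^2}\le c_0^{-1}\sum_{i=0}^Dm^ic_0^{-2i}\,\mathbb E\|\mathsf C_i\|^2.\tag{F.2}$$

**Step 4: bounding the cumulants.** The map $u^{\otimes l}\mapsto\varphi_l(u^\top g)$ extends to a linear isometry on symmetric tensors. Expand $\mathsf C_i$ by (F.1). Then $\|\mathsf C_i\|^2$ is a sum over degrees $l_0\ge1$ and $l_1,\dots,l_i\ge d+2$, with weights $\|\Psi_{l_0}\|^2\prod_{j\ge1}\|\Lambda_{l_j}\|^2$. These weights add up to at most $C^{i+1}$.

Each weight multiplies the following average. Fill $i+1$ blocks, of sizes $l_0,\dots,l_i$, with independent uniform indices in $\{1,\dots,q\}$. In each block take the product of the corresponding signs $\sqrt qu_l$. Average the squared joint cumulant of these $i+1$ products over the indices.

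The cumulant vanishes unless the blocks are connected through shared indices. In every case its modulus is at most $(i+1)^{i+1}\prod_{l\in\mathcal O}|t_l|$, where $\mathcal O$ is the set of indices of odd total multiplicity. This follows from the partition formula for cumulants, since each such index has odd multiplicity in some part of every partition. After averaging over $\theta$, it remains to bound

$$\mathsf G=\mathbb E\big[1\{\text{connected}\}\,\delta_1^{|\mathcal O|}\big],\qquad\text{with }N=\sum_jl_j\ge(d+2)i+1 .$$

Choose $c>0$ with $4c<1-2a$ and $8c<a(d-a')$. Put $N_0=q^{2c}$, so that $N_0^2/q\le\delta_1^2$ for large $q$.

Suppose first that $N\le N_0$. Let $h$ count the positions whose index has already appeared. A given value of $h$ has probability at most $(N_0^2/q)^h/h!$. Connectivity forces $h\ge i$, and always $|\mathcal O|\ge(N-2h)_+$. Hence

$$\mathsf G\le\sum_{h\ge i}\frac1{h!}\Big(\frac{N_0^2}q\Big)^i\delta_1^{2(h-i)+(N-2h)_+}\le e\,\delta_1\Big(\frac{N_0^2\delta_1^d}q\Big)^i .$$

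Suppose next that $N>N_0$. Let $\bar\sigma$ be the average of $q$ independent signs with mean $\delta_1$. Expanding the power and using Hoeffding's inequality gives, for large $q$,

$$\mathsf G\le\mathbb E\delta_1^{|\mathcal O|}=\mathbb E\bar\sigma^N\le2^{-N_0}+2e^{-q/32}.$$

Finally, $(i+1)^{2i+2}\le(2D)^{4i}$ for $0\le i\le D$. So the right side of (F.2) is at most

$$\frac C\kappa\sum_{i\ge0}\big(Cq^{8c}\kappa^{a'-d}\big)^i+e^{O(D\log q)}\big(2^{-N_0}+2e^{-q/32}\big).$$

Both terms tend to zero, which proves (c). ∎

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57.

Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and Müller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. *J. Mach. Learn. Res.* 7.

Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

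Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Zarifis, N. (2025). Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.

Diakonikolas, I., Kane, D. M., Pensia, A., Pittas, T. and Stewart, A. (2021). Statistical query lower bounds for list-decodable linear regression. arXiv:2106.09689.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Du, M. and Wu, L. (2020). A factor-adjusted multiple testing of general alternatives. arXiv:2010.09589.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *J. Amer. Statist. Assoc.* 107.

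Fan, J., Ke, Y., Sun, Q. and Zhou, W.-X. (2019). FarmTest: factor-adjusted robust multiple testing with approximate false discovery control. *J. Amer. Statist. Assoc.* 114.

Friguet, C., Kloareg, M. and Causeur, D. (2009). A factor model approach to multiple testing under dependence. *J. Amer. Statist. Assoc.* 104.

Ghoshal, S., Makarychev, K. and Makarychev, Y. (2025). Constraint satisfaction problems with advice. *SODA*.

Giglio, S., Liao, Y. and Xiu, D. (2021). Thousands of alpha tests. *Rev. Financ. Stud.* 34.

Hyvärinen, A. (1999). Fast and robust fixed-point algorithms for independent component analysis. *IEEE Trans. Neural Netw.* 10.

Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. *NeurIPS*.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Kunisky, D. (2024). Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. Preprint.

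Kwok, T. C., Lau, L. C. and Ramachandran, A. (2021). Spectral analysis of matrix scaling and operator scaling. *SIAM J. Comput.* 50.

Lan, W. and Du, L. (2019). A factor-adjusted multiple testing procedure with application to mutual fund selection. *J. Bus. Econom. Statist.* 37.

Leek, J. T. and Storey, J. D. (2008). A general framework for multiple testing dependence. *Proc. Natl. Acad. Sci.* 105.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* 120.

Ma, J. and Ping, L. (2017). Orthogonal AMP. *IEEE Access* 5.

Raghavendra, P. and Yau, M. (2020). List decodable learning via sum of squares. *SODA*.

Roquain, E. and Verzelen, N. (2022). False discovery rate control with unknown null distribution: is it possible to mimic the oracle? *Ann. Statist.* 50.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.

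Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control, conservative point estimation and simultaneous conservative consistency of false discovery rates: a unified approach. *J. R. Stat. Soc. B* 66.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Wang, J., Zhao, Q., Hastie, T. and Owen, A. B. (2017). Confounder adjustment in multiple hypothesis testing. *Ann. Statist.* 45.
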